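# Structured Actor-Critic at the Minimax Rate from One Marginal Observation per Period

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agency that stocks and dispenses a treatment seldom knows how demand will evolve or what a further dose is worth. Wang and Jiang modeled its decisions as a hierarchical Markov decision process (MDP) and gave a structured actor-critic method with an asymptotic guarantee. We give a new structured actor-critic method for their model, with a finite-time guarantee that is minimax optimal up to a logarithmic factor. The method learns quantities as functions of a shadow price. It needs no simulator and observes the unknown utility through one noisy marginal value per period. With $K$ episodes of $T$ periods, information states $\mathcal W$, capacity $R$, and per-unit values at most $L$, its regret is $O(RLT\sqrt{|\mathcal W|K\log K})$. Thus capacity enters only through the reward scale $RL$. With a second observation per period, all value slopes converge almost surely at an explicit rate, and the greedy policy becomes optimal after finitely many episodes, even with ties. If only total utility is measured, the optimal regret exponent rises from $1/2$ to $3/5$.

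## 1 Introduction

A public health agency that supplies points-of-dispensing (PODs) must repeatedly decide how much to order, how much to release, and how much to hold back. Wang and Jiang (2018) model this problem as a two-level MDP with concave value functions and basestock optimal policies. Their main theorem states that the slopes and policies of their structured actor-critic method, S-AC, converge almost surely to the optimal ones.

That theorem gives no rate and does not bound the losses incurred while learning. It requires a simulator, an exact solution of the lower-level MDP at every allotment, infinitely many visits to every state, and unique optimal thresholds. An agency that learns while operating has much less information.

**Example 1 (Naloxone).** Suppose that releasing $x$ kits yields utility proportional to $\min\{x,D\}$, where $D$ is demand. The marginal utility of kit $j$ is then proportional to $\mathbf 1\{D\ge j\}$. Our method needs one such bit per period: whether the last kit released was used, or whether one more would have been.

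**Our Results.**

- We introduce a price-based actor-critic method, P-AC, whose expected regret is at most $20RLT\sqrt{|\mathcal W|K\log K}$ (Theorem 1). The utilities are arbitrary unknown nondecreasing concave functions, observed at one point per period.
- With a second observation per period, the same inequality controls the errors of all slopes. This yields the conclusions of Wang and Jiang's theorem for P-AC, with a rate and without uniqueness (Corollary 1).
- The regret bound is optimal in $R,L,T,|\mathcal W|$ and $K$, up to a factor of order $\sqrt{\log K}$. At large capacity, no method learns the slopes faster than $K^{-1/3}$, so the policy is learned strictly faster than the slopes can be (Theorem 2).
- When only total utility is measured, the minimax regret at large capacity has order $K^{3/5}$, up to logarithms (Theorem 3).
- P-AC also learns from a single run, with no mixing assumption (Theorem 4), and it can learn both levels of the hierarchy together (Theorem 5).

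Section 2 reviews related work. Sections 3 and 4 give the model and its structure, and Section 5 presents the method. Sections 6 and 7 treat optimality and extensions. Full proofs are in Appendix A.

## 2 Literature Review

Stochastic approximation of concave value functions was developed by Powell et al. (2004) and Nascimento and Powell (2009), and that of basestock levels by Kunnumkal and Topaloglu (2008). Their guarantees, like that of S-AC, are asymptotic.

The closest finite-time results are due to Maran et al. (2026), who study general MDPs with an exogenous Markov component and known rewards. Liang et al. (2026) analyze greedy methods in that setting and show that they can fail when rewards are unknown. For unknown rewards, one can apply the optimal tabular bound of Zhang et al. (2024), with $(R+1)|\mathcal W|$ states and $O(R^2)$ actions. The table specializes these bounds to our model, omitting logarithms.

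| Method | Utility information | Regret divided by $RL$ |
|---|---|---|
| Wang and Jiang, S-AC | all allotments | no bound |
| Zhang et al. | total utility | $(RT)^{3/2}\sqrt{\lvert\mathcal W\rvert K}$ |
| Maran et al., model-free | known | $T^{5/2}\sqrt{\lvert\mathcal W\rvert K}$ |
| Maran et al., model-based | known | $T^2\sqrt{\lvert\mathcal W\rvert K}+T^3\lvert\mathcal W\rvert^2$ |
| Theorem 1, model-free | one marginal | $T\sqrt{\lvert\mathcal W\rvert K}$ |
| Theorem 2, lower bound | known | $T\sqrt{\lvert\mathcal W\rvert K}$ |

In inventory theory, Huh and Rusmevichientong (2009) obtain gradients from censored sales, and Agrawal and Jia (2022) exploit convexity in a single basestock level. For independent demands and known costs, Xie et al. (2024) and Qin et al. (2026) determine the optimal horizon dependence of offline learning. Our regret lower bound uses two-period blocks and Assouad's method, as does that of Qin et al.

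Several of our tools are borrowed. The update is the exponential weights rule (Freund and Schapire, 1997), which Weed et al. (2016) and Brânzei et al. (2023) apply to bids in auctions. Even-Dar et al. (2009) reduce MDP regret to local online problems. Chang et al. (2020), among others, assign credit through local transactions. Cuts built from shadow prices come from stochastic dual dynamic programming (Pereira and Pinto, 1991), and Leclère et al. (2020) study its conjugate Bellman recursion. The main new step here is Lemma 1. It bounds regret by local linear regrets against fixed monotone functions of the price, with no amplification across periods.

## 3 Model Formulation

We use the version of Wang and Jiang's model with separate replenish-up-to and dispense-down-to decisions. The information state $W_t$ is an exogenous Markov chain on a finite set $\mathcal W$. As in their experiments, its kernel may depend on $t$. Let $\rho_t(w)=\mathbf P(W_t=w)$.

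### 3.1 The Dispensing MDP

In period $t$, a coordinator receives $x$ units and meets $n$ PODs in turn. Their attributes $\Xi_{t,0},\dots,\Xi_{t,n-1}$ are independent given $W_t=w$. Giving $d$ units to a POD with attribute $\xi$ earns $\tilde u_w(d,\xi)$. With $U_{t,n}=0$,
$$U_{t,i}(x,\xi,w)=\max_{0\le d\le x}\Big\{\tilde u_w(d,\xi)+\mathbf E\big[U_{t,i+1}(x-d,\Xi_{t,i+1},w)\mid W_t=w\big]\Big\}.$$
The expected utility of the allotment is $\bar U_t(x,w)=\mathbf E[U_{t,0}(x,\Xi_{t,0},w)\mid W_t=w]$.

### 3.2 The Inventory Control MDP

In period $t=0,\dots,T-1$, the planner sees the stock $r_t\in\{0,\dots,R\}$ and the state $W_t$. It replenishes up to $z_t\in\{r_t,\dots,R\}$, dispenses $x_t\in\{0,\dots,z_t\}$, and carries $r_{t+1}=y_t=z_t-x_t$. The reward is
$$C_t=-hr_t-c_{W_t}(z_t-r_t)+\bar U_t(x_t,W_t),$$
and the terminal reward is $V_T(r,w)=-br$. The Bellman equations are
$$
\begin{aligned}
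\tilde V_t(y,w)&=\mathbf E[V_{t+1}(y,W_{t+1})\mid W_t=w],\\
\tilde V_t^{\rm rep}(z,w)&=-c_wz+\max_{0\le y\le z}\{\bar U_t(z-y,w)+\tilde V_t(y,w)\},\\
V_t(r,w)&=(c_w-h)r+\max_{r\le z\le R}\tilde V_t^{\rm rep}(z,w).
\end{aligned}\tag{1}
$$
For $1\le j\le R$, let $u_t(j,w)$, $v_t(j,w)$ and $v_t^{\rm rep}(j,w)$ be the slopes of $\bar U_t$, $\tilde V_t$ and $\tilde V_t^{\rm rep}$ between $j-1$ and $j$.

### 3.3 Observations and Regret

The planner knows the costs, but neither the kernels nor the utilities. Each period has an exogenous random vector $G_t\in[0,L]^R$ with
$$\mathbf E[G_t(j)\mid W_t=w]=u_t(j,w).$$
Given the entire past, the law of $(G_t,W_{t+1})$ depends only on $(t,W_t)$. A *marginal observation* reveals one coordinate of $G_t$ after the period's decisions. In Wang and Jiang's setting, $G_t$ is the vector of increments of $U_{t,0}(\cdot,\Xi_{t,0},W_t)$, and all of it is available.

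The planner runs $K$ episodes with i.i.d. exogenous data. The initial stock $r_0^k$ is arbitrary but is fixed before episode $k$ starts. Let $\mathcal F_k$ be the information available at that time, and let $\mathcal G_t$ be the information available when deciding in period $t$ of the current episode. Define
$$D_k=\mathbf E\Big[V_0(r_0^k,W_0)-\sum_{t<T}C_t+br_T\ \Big|\ \mathcal F_k\Big]\ge0 .$$
The *regret* is $\sum_{k\le K}D_k$.

## 4 Structural Properties

**Assumption 1.** Each $\tilde u_w(\cdot,\xi)$ is discretely concave and vanishes at $0$. Its increments, and the costs $c_w,h,b$, lie in $[0,L]$ for a known $L$.

This assumption is in force throughout. The *fluid model* allows real quantities and interpolates utilities linearly. Call $f:[0,R]\to\mathbb R$ a *target* if it is concave, is linear between consecutive integers, and has slopes in $[-L,L]$. For $u,v\in\mathbb R^R$, let $M_j(u,v)$ be the $j$th largest of their $2R$ entries. The first proposition restates Wang and Jiang's concavity results in the form we need.

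**Proposition 1.** *The fluid value functions are the linear interpolations of the integer ones. The functions $U_{t,i},\bar U_t,\tilde V_t,V_t$ are targets in their first argument. With $M_j=M_j(u_t(\cdot,w),v_t(\cdot,w))$,*
$$v_t^{\rm rep}(j,w)=M_j-c_w,\qquad V_t(j,w)-V_t(j-1,w)=\min\{c_w,M_j\}-h.\tag{2}$$

The second uses systematic rounding (Madow, 1949).

**Proposition 2.** *Every nonanticipative fluid policy can be rounded online to a feasible integer policy with the same expected reward. Each integer decision is the floor or ceiling of the fluid decision.*

## 5 The Price-Based Actor-Critic Method

### 5.1 Overview of the Main Idea

S-AC stores a slope for each inventory level, so it has $R$ numbers to learn for each value function. P-AC stores the inverse function: the quantity wanted at each shadow price. Read from price to quantity, this curve is the actor. Read from quantity to price, it is a concave critic.

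In each period, a dispensing curve and a carrying curve share the stock at a common price. Each curve then learns whether its marginal unit was worth more or less than that price. Decreasing curves are mixtures of thresholds, so exponential weights can compete with all of them at a cost logarithmic in the number of prices.

### 5.2 Algorithm Description

Divide $[-L,L]$ into $m$ cells $[p_{i-1},p_i]$ of width $\sigma=2L/m$, and define
$$\psi_i(q)=R\min\{1,(p_i-q)^+/\sigma\}.$$
A *curve* is a mixture $\sum_i\alpha_i\psi_i$ with positive weights summing to one. It is a continuous, strictly decreasing bijection from $[-L,L]$ to $[0,R]$. For each $(t,w)$ we keep a dispensing curve $\theta_{t,w}$ and a carrying curve $\phi_{t,w}$.

Write $\theta,\phi,c$ for the curves and ordering cost at $(t,W_t)$. The fluid decision is the basestock rule
$$z_t=\max\big\{r_t,\min\{R,\theta(c)+\phi(c)\}\big\},\qquad \theta(q_t)+\phi(q_t)=z_t,\qquad x_t=\theta(q_t),\quad y_t=\phi(q_t),\tag{3}$$
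where the middle equation defines the price $q_t$. Set
$$\lambda_t=\min\{q_t,c\}-h\quad(t<T),\qquad\lambda_T=-b,\qquad j_t=\max\{1,\lceil x_t\rceil\}.$$
After rounding, unit $j_t$ is either the last unit dispensed or the next one.

A *record* $(q,\delta)$ consists of a price and a temporal difference. Period $t$ gives the records
$$\big(q_t,\ G_t(j_t)-q_t\big)\ \text{ to }\theta,\qquad\big(q_t,\ \lambda_{t+1}-q_t\big)\ \text{ to }\phi.\tag{4}$$

**Algorithm 1 (P-AC).** Let $K\ge2$, $m=\lceil\sqrt K\rceil$ and $\eta=(2RL)^{-1}\sqrt{|\mathcal W|\log m/K}$. Start with uniform weights. In each episode:

1. *Act.* Compute the fluid path (3), implement it by Proposition 2, and collect the records (4).
2. *Probe (optional).* Before the episode, draw $\tau\in\{0,\dots,T-1\}$ and $J\in\{1,\dots,R\}$ uniformly and independently, and let $a=J-\frac12$. Along the same observed information path, run (3) virtually from $r_{\tau+1}=a$ and collect its records (4). At $(\tau,W_\tau)$, also give the record $(\theta^{-1}(a),\,G_\tau(J)-\theta^{-1}(a))$ to $\theta$ and the record $(\phi^{-1}(a),\,\lambda_{\tau+1}-\phi^{-1}(a))$ to $\phi$. Here $\lambda_{\tau+1}$ comes from the virtual path.
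3. *Update.* After the episode, for each record $(q,\delta)$, multiply weight $i$ of its curve by $\exp(\eta\delta\psi_i(q))$. Then normalize.

Without probes, P-AC makes one marginal observation per period. With probes, it makes at most two. Each period costs $O(\sqrt K)$ arithmetic operations, whatever the capacity.

The critic in episode $k$ is
$$u_t^k(j,w)=\theta_{t,w}^{-1}(j-\tfrac12),\qquad v_t^k(j,w)=\phi_{t,w}^{-1}(j-\tfrac12).$$
These slopes decrease in $j$, so no projection is needed. Their mean absolute error is
$$\mathcal E_k=\frac1{TR}\sum_{t,w,j}\rho_t(w)\Big(|u_t^k(j,w)-u_t(j,w)|+|v_t^k(j,w)-v_t(j,w)|\Big).$$

### 5.3 Convergence Analysis

For a target $f$ with slopes $s_1\ge\dots\ge s_R$, choose a cell $i(j)$ containing $s_j$ and define the *comparison curve*
$$\chi_f=\frac1R\sum_{j=1}^R\psi_{i(j)}.$$
The target of $\theta_{t,w}$ is $\bar U_t(\cdot,w)$, and that of $\phi_{t,w}$ is $\tilde V_t(\cdot,w)$. If a curve $\chi$ with target $f$ receives a record $(q,\delta)$, its *local regret* is
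$$\ell=\delta\,\big(\chi_f(q)-\chi(q)\big).$$
Let $\ell_t^\theta$ and $\ell_t^\phi$ be the local regrets of the records (4).

**Lemma 1.** *Run (3) from period $s$ and a $\mathcal G_s$-measurable stock $r_s\in[0,R]$, using any $\mathcal G_t$-measurable curves in period $t$. Define*
$$B_t=\max_{0\le a\le R}\{V_t(a,W_t)-\lambda_t(a-r_t)\},$$
*so that $B_T=-br_T$. Then*
$$V_s(r_s,W_s)\le B_s\le\mathbf E\Big[\sum_{t=s}^{T-1}(C_t+\ell_t^\theta+\ell_t^\phi)+B_T\ \Big|\ \mathcal G_s\Big]+2(T-s)R\sigma .$$

*Sketch of Proof.* The common price separates the Bellman maximization into a dispensing problem and a carrying problem. The comparison curves solve each to within $R\sigma$. The definition of $B_{t+1}$ bounds the value of the carrying comparator by $B_{t+1}$ plus a linear term, and the resulting inequalities telescope. See Appendix A.2. ∎

**Theorem 1.** *Run P-AC with probes. For every $\zeta\in(0,1)$, with probability at least $1-\zeta$,*
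$$\sum_{k=1}^K\Big(D_k+\tfrac12\mathcal E_k\Big)\le20RLT\sqrt K\Big(\sqrt{|\mathcal W|\log K}+\sqrt{\log(1/\zeta)}\Big).$$
*The expectation of the left side is at most $20RLT\sqrt{|\mathcal W|K\log K}$. Without probes, both statements hold with $\mathcal E_k$ omitted.*

*Sketch of Proof.* Lemma 1 bounds $D_k$ by the local regrets of the real path, and $\mathcal E_k/2$ by those of the probe. Each comparison curve is a fixed mixture of the $\psi_i$, so exponential weights controls the total local regret. See Appendix A.3. ∎

For a fixed initial stock, the policy of a uniformly chosen episode is therefore $\varepsilon$-optimal in expectation after $\tilde O(|\mathcal W|T^2(RL/\varepsilon)^2)$ episodes.

To obtain an asymptotic statement, restart P-AC with probes for $K=2,4,8,\dots$. After each run, report the averaged slopes $\bar u=K^{-1}\sum_ku^k$ and $\bar v=K^{-1}\sum_kv^k$. Also report $\bar v^{\rm rep}$, computed from (2), and the greedy decisions in (1) for these slopes.

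**Corollary 1.** *Almost surely, the following hold for all sufficiently late runs and all $(t,w)$ with $\rho_t(w)>0$.*

1. *Every entry of $\bar u_t(\cdot,w)$, $\bar v_t(\cdot,w)$ and $\bar v_t^{\rm rep}(\cdot,w)$ has error at most*
$$\frac{80R^2LT^2}{\rho_t(w)}\sqrt{\frac{|\mathcal W|\log K}{K}}.$$
2. *The reported replenish-up-to and dispense-down-to decisions are optimal at every inventory level.*

Wang and Jiang also store the constant $\tilde V_t(0,w)=\tilde V_t^{\rm rep}(0,w)$ as a slope at level zero. It affects no decision, and Appendix A.3 recovers it as well.

**Remark.** As printed, the dispensing step of S-AC averages maximizers of *sampled* utilities, and this average can have the wrong limit. Take $T=2$, $R=n=|\mathcal W|=1$, $c=4$, $h=b=1$, and $\tilde u(d,\xi)=\xi d$. Let $\xi=1$ with probability $2/3$ and $\xi=7$ otherwise. Then $u_0(1)=3>2=v_0(1)$, so the optimal dispense-down-to level from $z_0=1$ is $0$. If the slopes converge, the sampled maximizer eventually equals $\mathbf 1\{\xi=1\}$, and with stepsizes $1/k$ the actor tends to $2/3$. We therefore compare with their theorem as read with the expected utility in that step.

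## 6 Optimality and the Role of Feedback

**Theorem 2.**

1. *Let $T\ge2$, $|\mathcal W|=S+2\ge3$, $K\ge S$ and $R\ge1$. Every learner has expected regret at least*
$$\tfrac1{96}RL\lfloor T/2\rfloor\sqrt{SK}$$
*on some instance with $r_0^k=0$. This holds even if it knows the utilities and may first make $KT$ adaptive calls to a transition simulator.*
2. *Let $T=|\mathcal W|=1$, and let $R$ be a multiple of $\lceil2K^{1/3}\rceil$. For every estimator $\hat u$ based on $2K$ adaptive marginal observations, some instance has*
$$\mathbf E\,\frac1R\sum_j|\hat u(j)-u_0(j)|\ge\frac{L}{24K^{1/3}}.$$

By Part 1, full knowledge of the utilities can improve on Theorem 1 by at most a factor of order $\sqrt{\log K}$. By Part 2, some dependence on $R$ is unavoidable in Corollary 1, although we do not claim that its powers of $R$ and $T$ are optimal.

Now consider *total-utility feedback*. Instead of a marginal observation, the planner receives a measurement $Y_t\in[-RL,RL]$ with conditional mean $\bar U_t(x_t,W_t)$.

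**Theorem 3.** *Under total-utility feedback:*

1. *If $T\ge2$ and $R\ge3\lceil K^{1/5}\rceil$, every learner has expected regret at least $RLK^{3/5}/384$ on some instance with i.i.d. initial stocks.*
2. *Some learner has, on every instance, expected regret*
$$\tilde O\Big(RL\big(T|\mathcal W|^{2/5}K^{3/5}+T^2|\mathcal W|\sqrt K\big)\Big),$$
*where $\tilde O$ hides powers of $\log(2RTK|\mathcal W|)$.*

The learner in Part 2 is a separate, optimistic planner. It uses shape-restricted confidence bands in the spirit of Dümbgen (2003), and its analysis counts large confidence widths as in Russo and Van Roy (2013).

## 7 Extensions

### 7.1 A Single Run

Suppose that $K=1$ and that the conditional law of $(G_t,W_{t+1})$ does not depend on $t$. Index the curves by $(t\bmod2,w)$, omit probes, and apply the records of period $t$ before period $t+2$. Take $m=\lceil\sqrt T\rceil$ and $\eta=(RL)^{-1}\sqrt{|\mathcal W|\log m/T}$.

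**Theorem 4.** *For $T\ge2$, this method has expected regret at most $14RL\sqrt{|\mathcal W|T\log T}$. The chain may be reducible or periodic. Conversely, if $\lfloor T/2\rfloor\ge S=|\mathcal W|-2\ge1$, every learner has expected regret at least $RL\sqrt{S\lfloor T/2\rfloor}/96$ on some such instance.*

### 7.2 Learning Both Levels

Suppose that the lower-level MDP is also unknown and that attributes lie in a finite set $\mathcal X$. Each POD supplies one conditionally unbiased observation, in $[0,L]$, of a chosen increment of its utility.

For each $(t,w,i,\xi)$, add a POD curve and a reserve curve. In sub-period $i$, find the price $\kappa_i$ at which their quantities sum to the remaining allotment, and give the POD its quantity $d_i$. Let $g_i$ be the observed marginal utility of unit $\max\{1,\lceil d_i\rceil\}$, and set $\kappa_n=0$. The new records are:

- $(\kappa_i,g_i-\kappa_i)$ for the POD curve;
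- $(\kappa_i,\kappa_{i+1}-\kappa_i)$ for the reserve curve.

In (4), replace $G_t(j_t)$ by $\kappa_0$. Omit probes, keep $m=\lceil\sqrt K\rceil$, and take $\eta=(RL)^{-1}\sqrt{|\mathcal W||\mathcal X|\log m/K}$.

**Theorem 5.** *For $K\ge2$, this method has expected regret at most $20RLnT\sqrt{|\mathcal W||\mathcal X|K\log K}$ against the optimal two-level policy.*

## 8 Conclusions

Learning quantities as functions of price gives a finite-time guarantee for Wang and Jiang's model that is optimal up to $\sqrt{\log K}$. One marginal observation per period suffices for this rate, whereas one measurement of total utility does not. We leave open whether the logarithm can be removed, whether the unaveraged curves converge, and the optimal dependence on $n$ in Theorem 5.

## Appendix A Proofs

### A.1 Proofs of Propositions 1 and 2

*Proposition 1.* For targets $f$ and $g$, the maximum of $f(z-y)+g(y)$ over $0\le y\le z$ is obtained by filling unit segments in decreasing order of slope. As a function of $z\in[0,R]$, it is therefore a target whose slopes are the $R$ largest slopes of $f$ and $g$. At integer $z$ it has an integer maximizer. Expectations preserve targets. Backward induction on $i$ proves the lower-level claims, with slopes in $[0,L]$.

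Suppose that $V_{t+1}$ is a target. The same observation gives the first formula in (2). Maximizing a concave function over $[r,R]$ replaces each slope $s$ by $\min\{s,0\}$, and at integer $r$ there is again an integer maximizer. This gives the second formula. Since $M_j\ge u_t(R,w)\ge0$, the function $V_t$ is a target. Induction from $V_T=-br$ completes the proof. ∎

*Proposition 2.* Let $O_t=r_0+\sum_{s\le t}(z_s-r_s)$ and $X_t=\sum_{s\le t}x_s$, with $O_{-1}=r_0$ and $X_{-1}=0$. Then
$$z_t-r_t=O_t-O_{t-1},\quad x_t=X_t-X_{t-1},\quad z_t=O_t-X_{t-1},\quad y_t=O_t-X_t .$$
Draw $\omega$ uniformly from $[0,1)$, independently of the fluid path, and replace each cumulative quantity $A$ by $\lfloor A+\omega\rfloor$. The initial stock and the balance equations are preserved. Each displayed difference becomes the floor or ceiling of its fluid value, so feasibility is preserved. Its conditional mean is the fluid value. Every reward term is linear between consecutive integers, so the expected reward is unchanged. ∎

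### A.2 Proof of Lemma 1

Write $f^*(q)=\max_{0\le a\le R}\{f(a)-qa\}$.

**Lemma 2.** *Let a target $f$, a price $q\in[-L,L]$ and a quantity $a\in[0,R]$ be $\mathcal G$-measurable. Let $B,\lambda$ be bounded random variables such that*
$$f(a')\le\mathbf E[B\mid\mathcal G]+\mathbf E[\lambda\mid\mathcal G]\,(a'-a)\quad\text{for all }a'\in[0,R].\tag{5}$$
*Then, with $\ell=(\lambda-q)(\chi_f(q)-a)$,*
$$f^*(q)+qa\le\mathbf E[B+\ell\mid\mathcal G]+R\sigma .$$

*Proof.* Put $\beta_j=\psi_{i(j)}(q)/R\in[0,1]$, so that $\chi_f(q)=\sum_j\beta_j$. We have $\beta_j=1$ if $s_j\ge q+\sigma$, and $\beta_j=0$ if $s_j\le q-\sigma$. Hence $\beta_j(s_j-q)\ge(s_j-q)^+-\sigma$ for all $j$. Because the slopes are nonincreasing, $f(\sum_j\beta_j)\ge f(0)+\sum_j\beta_js_j$. Therefore
$$f(\chi_f(q))-q\chi_f(q)\ge f(0)+\sum_j(s_j-q)^+-R\sigma=f^*(q)-R\sigma .$$
Now apply (5) at $a'=\chi_f(q)$. ∎

*Proof of Lemma 1.* Taking $a=r_s$ gives $V_s(r_s,W_s)\le B_s$. For the other inequality, fix $t$ and suppress $t$ and $W_t$.

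Rule (3) implies that $z=R$ if $q>c$, and that $z=r$ if $q<c$. Consequently, whenever $0\le r'\le z'\le R$,
$$qz'-c(z'-r')\le qz-c(z-r)+\min\{q,c\}(r'-r).\tag{6}$$
Indeed, for $q\ge c$ this says $(q-c)(z'-z)\le0$. For $q<c$ it says $(q-c)(z'-r')\le0$.

For any split $z'=x'+y'$, we have $\bar U(x')+\tilde V(y')\le qz'+\bar U^*(q)+\tilde V^*(q)$. Insert this and (6) into the Bellman equation for $V(r')$, subtract $\lambda(r'-r)$, and maximize over $r'$. Since $z=x+y$, we get
$$B_t\le-hr-c(z-r)+\big[\bar U^*(q)+qx\big]+\big[\tilde V^*(q)+qy\big].\tag{7}$$

The slope $u_t(j_t,W_t)$ is a supergradient of $\bar U$ at $x$. So (5) holds for $f=\bar U$ and $a=x$, with $(B,\lambda)=(\bar U(x),G_t(j_t))$.

By definition, $V_{t+1}(a',W_{t+1})\le B_{t+1}+\lambda_{t+1}(a'-y)$ for all $a'$. Taking expectations given $\mathcal G_t$ shows that (5) holds for $f=\tilde V$ and $a=y$, with $(B,\lambda)=(B_{t+1},\lambda_{t+1})$.

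Applying Lemma 2 to both brackets in (7) gives
$$B_t\le\mathbf E\big[C_t+\ell_t^\theta+\ell_t^\phi+B_{t+1}\mid\mathcal G_t\big]+2R\sigma .$$
Iterating over $t$ proves the lemma. ∎

### A.3 Proofs of Theorem 1 and Corollary 1

Let $\Lambda_k$ be the sum of all local regrets in episode $k$.

**Step 1: the real path.** By Lemma 1 with $s=0$ and Proposition 2, $D_k$ is at most the conditional mean of the real path's total local regret, plus $2TR\sigma$.

**Step 2: the probe.** Let $f$ be a target with $J$th slope $s_J$, and let $a=J-\frac12$. Testing the maximum that defines $f^*$ at $J$ and at $J-1$ gives
$$\tfrac12|q-s_J|\le f^*(q)+qa-f(a).\tag{8}$$
Let $\ell'$ and $\ell''$ be the local regrets of the two probe records at period $\tau$. Apply Lemma 2 with $(B,\lambda)=(\bar U_\tau(a,W_\tau),G_\tau(J))$. Together with (8), this gives
$$\tfrac12|u_\tau^k(J,W_\tau)-u_\tau(J,W_\tau)|\le\mathbf E[\ell'\mid\mathcal G_\tau]+R\sigma .$$
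Applying it with the virtual path's $(B_{\tau+1},\lambda_{\tau+1})$ gives
$$\tfrac12|v_\tau^k(J,W_\tau)-v_\tau(J,W_\tau)|\le\mathbf E[B_{\tau+1}+\ell''\mid\mathcal G_\tau]-\tilde V_\tau(a,W_\tau)+R\sigma .$$

Bound $B_{\tau+1}$ by Lemma 1. The virtual path is a feasible fluid policy from stock $a$, so its expected reward given $\mathcal G_\tau$ is at most $\tilde V_\tau(a,W_\tau)$. Add the two inequalities and average over $\tau$, $J$ and $W_\tau$. It follows that $\mathcal E_k/2$ is at most the conditional mean of the probe's total local regret, plus $2TR\sigma$. With Step 1,
$$D_k+\tfrac12\mathcal E_k\le\mathbf E[\Lambda_k\mid\mathcal F_k]+4TR\sigma .\tag{9}$$

**Step 3: exponential weights.** Suppose that a curve is updated $N$ times, with gain vectors $g_1,\dots,g_N\in\mathbb R^m$ whose coordinates each span an interval of length at most $\Gamma$. Let $\alpha_s$ be its weights before update $s$. Hoeffding's lemma, applied to each normalizing factor, gives
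$$\eta\max_i\sum_sg_s(i)-\log m\le\log\Big(\frac1m\sum_ie^{\eta\sum_sg_s(i)}\Big)\le\eta\sum_s\langle\alpha_s,g_s\rangle+\frac{N\eta^2\Gamma^2}8 .$$
Here $g_s(i)$ is the sum of $\delta\psi_i(q)$ over the records in that update. The comparison curve is a fixed mixture of the $\psi_i$. So, on every sample path, the curve's total local regret is at most
$$\frac{\log m}\eta+\frac{N\eta\Gamma^2}8 .\tag{10}$$

Every record has $|\delta|\le3L$, and a curve receives at most two records per episode. Thus we may take $\Gamma=6RL$. There are $2T|\mathcal W|$ curves and $2TK$ updates in total, so
$$\sum_k\Lambda_k\le\frac{2T|\mathcal W|\log m}\eta+9TK\eta R^2L^2=8.5\,RLT\sqrt{|\mathcal W|K\log m}.$$

**Step 4: summation.** We have $m\le K$ and
$$4TR\sigma K\le8RLT\sqrt K\le10RLT\sqrt{K\log K}.$$
Summing (9) proves the bound in expectation. Also $|\Lambda_k|\le12RLT$. By the Azuma–Hoeffding inequality, with probability at least $1-\zeta$,
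$$\sum_k\big(\mathbf E[\Lambda_k\mid\mathcal F_k]-\Lambda_k\big)\le12RLT\sqrt{2K\log(1/\zeta)} .$$
This proves the high-probability bound. Without probes, omit Step 2. ∎

*Proof of Corollary 1.* Take $\zeta=1/K$, which is summable over $K=2,4,8,\dots$. By the Borel–Cantelli lemma and $D_k\ge0$, almost surely all late runs satisfy $\sum_k\mathcal E_k\le80RLT\sqrt{|\mathcal W|K\log K}$.

Each entry of $\bar u_t(\cdot,w)$ or $\bar v_t(\cdot,w)$ has error at most $TR\sum_k\mathcal E_k/(K\rho_t(w))$. Order statistics are $1$-Lipschitz in the maximum norm, so the same bound holds for $\bar v^{\rm rep}$. This proves Part 1.

Differences between action values in (1) are finite sums of slopes, so their estimates converge. There are finitely many states and actions, and each suboptimal action has a positive gap. This proves Part 2. ∎

Finally, (1) gives
$$\tilde V_t(0,w)=\mathbf E\Big[\sum_{s=t+1}^{T-1}\sum_jv_s^{\rm rep}(j,W_s)^+\ \Big|\ W_t=w\Big].$$
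Substitute $\bar v^{\rm rep}$ and average over all observed episodes with $W_t=w$. By Corollary 1 and the strong law, this estimate converges almost surely.

### A.4 Proof of Theorem 2

We use a standard form of Assouad's lemma (see Tsybakov, 2009), together with the Bernoulli bound $\mathrm{kl}(p,p')\le(p-p')^2/(p'(1-p'))$.

**Lemma 3.** *Let instances be indexed by binary vectors $s$. For each coordinate $i$, let $H_i$ be some data, and let $e_{i,0},e_{i,1}\ge0$ be functions of $H_i$ with $e_{i,0}+e_{i,1}\ge\gamma$. Suppose that the Kullback–Leibler divergence between the laws of $H_i$ before and after flipping $s_i$ has average at most $1/2$ over $(s,i)$. Then the average of $\mathbf E_se_{i,s_i}$ is at least $\gamma/4$.*

*Proof.* For a pair of instances differing only at $i$, the two expected losses sum to at least $\gamma(1-\mathrm{TV})$. By Pinsker's and Jensen's inequalities, the total variation distance $\mathrm{TV}$ averages at most $1/2$. ∎

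The data always include the learner's random seed. Divergences are bounded by the chain rule: the expected number of affected observations times the largest divergence of one observation.

**Part 1.** Let $\mathcal W=\{1,\dots,S,\mathrm{lo},\mathrm{hi}\}$, $h=L/6$ and $b=0$. The ordering cost is $L/2$ in the numbered states and $L$ otherwise. Utility is linear, with slope $\mu_w=L$ at $\mathrm{hi}$ and $\mu_w=L/3$ elsewhere.

At even $t$, the state $W_t$ is uniform on $\{1,\dots,S\}$, independently of the past. For even $t\le T-2$, state $w$ moves to $\mathrm{hi}$ with probability $\frac12+\varepsilon(2s_{t,w}-1)$, and to $\mathrm{lo}$ otherwise. Here $\varepsilon=\sqrt{S/K}/16$.

For even $t$, any feasible decisions satisfy
$$C_t\le\tfrac L3r_t-\tfrac L2y_t,\qquad C_{t+1}\le\big(\mu_{W_{t+1}}-\tfrac L6\big)y_t-\tfrac L3r_{t+2},$$
where the second inequality applies for $t\le T-2$. Since $r_0=0$, the total reward is at most $\sum_t(\mu_{W_{t+1}}-2L/3)y_t$, summed over even $t\le T-2$. A policy that orders $y_t$, carries it, and dispenses it in the next period attains this bound.

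The coefficient of $y_t$ has conditional mean $(2L\varepsilon/3)(2s_{t,W_t}-1)$. Hence
$$\mathbf ED_k\ge\frac{2L\varepsilon}3\sum_{t\text{ even},\ t\le T-2}\mathbf E\,\big|y_t-Rs_{t,W_t}\big| .\tag{11}$$

Fix $k$. For $i=(t,w)$, let $H_i$ be the history before $W_t$ is drawn in episode $k$. Let $y$ be the quantity the learner would carry on seeing $W_t=w$, and put $e_{i,0}=y$ and $e_{i,1}=R-y$. Averaged over $i$, the expected number of transitions from $(t,w)$ in $H_i$ is at most
$$\frac KS+\frac{KT}{S\lfloor T/2\rfloor}\le\frac{4K}S.$$
Each contributes divergence at most $17\varepsilon^2$, for an average total of at most $17/64$. By Lemma 3, each expectation in (11) averages at least $R/4$ over $s$. Summing over $t$ and $k$ proves Part 1.

**Part 2.** Split the levels into $M=\lceil2K^{1/3}\rceil$ equal blocks, and put $\Delta=L/(2M)$. On block $i$, set the slope to $L/4+(M-i+s_i)\Delta$. These slopes are nonincreasing and lie in $[L/4,3L/4]$. Let the coordinates of $G_0$ be independent with values in $\{0,L\}$.

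An observation in block $i$ contributes divergence at most $4/(3M^2)$. The average divergence is therefore at most $8K/(3M^3)\le1/3$. Apply Lemma 3 to the mean absolute error on block $i$, with $\gamma=\Delta$. The resulting bound is $L/(8M)\ge L/(24K^{1/3})$. ∎

### A.5 Proof of Theorem 3

**Part 1.** Use one information state, $c=L$, $h=b=0$, and zero utility after period $1$. Put
$$M=\lceil K^{1/5}\rceil,\quad d=\Big\lfloor\frac R{3M}\Big\rfloor,\quad\Delta=\frac L{2M},\quad a_i=(2M-2i+1)\Delta,\quad\kappa_i=a_i+\frac\Delta2 .$$
On its $i$th block of $2d$ units, $f=\bar U_0$ has slope $a_i+s_i\Delta$ on the first half and $a_i-s_i\Delta$ on the second. On its $i$th block of $d$ units, $g=\bar U_1$ has slope $\kappa_i$. After $M$ blocks, both have slope zero. Both are concave, and $0\le f\le RL/3$.

Each episode starts with stock $r=(3i-2)d$, for an independent uniform $i$. Since $0\le\kappa_i\le L$, the reward is at most
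$$f(x_0)+g(x_1)-L(x_0+x_1-r)^+\le\kappa_ir+\big[f(x_0)-\kappa_ix_0\big]+g^*(\kappa_i).$$
The choice $x_0=(2i-2+s_i)d$ and $x_1=(i-s_i)d$ attains the largest value of the right side. Every slope of $f$ differs from $\kappa_i$ by at least $\Delta/2$. So the loss is at least
$$e_{i,s_i}=\tfrac\Delta2\,\big|x_0-(2i-2+s_i)d\big|,\qquad\text{and}\qquad e_{i,0}+e_{i,1}\ge\tfrac{\Delta d}2 .$$

Let measurements take the values $\pm RL$, with fresh randomness each time. Flipping $s_i$ changes $f$ only inside block $i$, and by at most $d\Delta\le RL/(6M^2)$. One measurement there contributes divergence at most $1/(32M^4)$. The average divergence of the history before an episode is thus at most $K/(32M^5)$. By Lemma 3, each episode loses on average at least $\Delta d/8\ge RL/(96M^2)$. Finally, $M\le2K^{1/5}$.

**Part 2.** Rescale quantities by $R$ and rewards by $RL$. Each utility then belongs to the class $\mathcal C$ of concave, nondecreasing, $1$-Lipschitz functions on $[0,1]$ that vanish at $0$. Put $\beta^2=2\log\big(2T|\mathcal W|(R+1)^2K^2\big)$.

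*The learner.* For each $(t,w)$, retain those $g\in\mathcal C$ for which the past samples at $(t,w)$ satisfy
$$\Big|\sum_{x_s\in I}(Y_s-g(x_s))\Big|\le\beta\sqrt{N(I)}\quad\text{for every interval }I.$$
Here $N(I)$ counts the samples in $I$. Let $f^+$ be the pointwise supremum of the retained functions, or zero if there are none. In each episode, play an optimal integer policy for the utilities $f^+$ and the empirical kernels.

Apply the Azuma–Hoeffding inequality to the first $N$ samples in each interval of levels, and take a union bound. With probability at least $1-1/K$, every true utility $f$ is always retained. The complementary event contributes $O(T)$ to the expected regret.

*Reduction to widths.* The number $N$ of visits to $(t,w)$ before episode $k$ is binomial, and $\mathbf E[1/(N+1)]\le1/(k\rho_t(w))$. The empirical kernel there has expected total variation error at most $\mathbf E\sqrt{2|\mathcal W|/(N+1)}$. Weight these errors by $\rho_t(w)$ and sum. The true and estimated laws of the information path, started from the same law of $W_0$, are then at expected distance at most $T|\mathcal W|\sqrt{2/k}$.

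Returns are $O(T)$. Changing the kernel once for the optimal policy and once for the played policy therefore costs $O(T^2|\mathcal W|\sqrt K)$ in total. Since $f^+\ge f$, the remaining regret is at most the expected sum of the *widths* $f^+(x)-f(x)$ at the quantities played.

*Counting large widths.* Fix $(t,w)$ and $\varepsilon\in(0,1]$. Cut $[0,1]$ into $O(\varepsilon^{-1/2})$ pieces, each with length and slope variation at most $\sqrt\varepsilon$. On a piece $P$, the function $f$ is within $\varepsilon$ of an affine function $A$.

Call an interval *heavy* once it contains $N_\varepsilon=\lceil4\beta^2/\varepsilon^2\rceil$ samples. For any retained $g$, the sample average of $g-f$ on a heavy interval lies in $[-\varepsilon,\varepsilon]$. We claim that the width at $x\in P$ is at most $7\varepsilon$ in each of these cases:

- (a) $x$ lies in a heavy interval of length at most $2\varepsilon$;
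- (b) for some $\mu\le x$, both $P\cap[0,\mu]$ and $P\cap[(x+\mu)/2,x]$ are heavy;
- (c) the mirror image of (b) holds.

Case (a) follows because $g-f$ is $1$-Lipschitz. In case (b), the concave function $F=g-A$ satisfies $F(x')\ge-2\varepsilon$ at some $x'$ in the first interval, and $F(x'')\le2\varepsilon$ at some $x''$ in the second. Write $x''=\vartheta x'+(1-\vartheta)x$ with $0\le\vartheta\le\frac12$. Concavity gives
$$F(x)\le\frac{2\varepsilon(1+\vartheta)}{1-\vartheta}\le6\varepsilon,$$
so $g(x)-f(x)\le7\varepsilon$. Case (c) is symmetric.

Let $\mu$ be a median of the first $2N_\varepsilon$ samples in $P$. Cover $P$ by $O(\log(2/\varepsilon))$ cells: its intersections with $[\mu-\varepsilon,\mu+\varepsilon]$ and with the intervals $\mu\pm[2^i\varepsilon,2^{i+1}\varepsilon]$. Case (a) handles the central cell. By symmetry, consider a cell $Q$ to the right of $\mu$. Case (b) applies to $x\in Q$ as soon as $Q\cap[0,x]$ is heavy.

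Let $\nu$ be a median of the first $2N_\varepsilon$ samples in $Q$. After those samples, (b) applies to every $x\ge\nu$ in $Q$. Cover the part of $Q$ to the left of $\nu$ by subcells in the same way, now centered at $\nu$. Case (a) again handles the central one. Once any other subcell holds $2N_\varepsilon$ samples, each of its points has a heavy side within it, so (b) or (c) applies.

A visit of width greater than $7\varepsilon$ must therefore be among the first $2N_\varepsilon$ visits to its piece, its cell, or its subcell. Over all $(t,w)$, the number of such visits is
$$O\big(T|\mathcal W|\beta^2\varepsilon^{-5/2}\log^2(2/\varepsilon)\big).$$
Integrating this count over $\varepsilon\in[\varepsilon_0,1]$ bounds the sum of widths by $7TK\varepsilon_0+\tilde O(T|\mathcal W|\varepsilon_0^{-3/2})$. Take $\varepsilon_0=(|\mathcal W|/K)^{2/5}$. If this exceeds $1$, the trivial bound $TK$ suffices. ∎

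### A.6 Proof of Theorem 4

Consider arrays $v(j,w)\in[-L,L]$ that are nonincreasing in $j$. The map sending $v$ to the array
$$\mathbf E\Big[\min\big\{c_{W_1},M_j\big(u(\cdot,W_1),v(\cdot,W_1)\big)\big\}\ \Big|\ W_0=w\Big]-h$$
is a continuous self-map of this compact convex set. By Brouwer's theorem it has a fixed point $v^\circ$.

For the analysis, replace the terminal reward by the target $V_T^\circ(\cdot,w)$ that vanishes at $0$ and has slopes $\min\{c_w,M_j(u(\cdot,w),v^\circ(\cdot,w))\}-h$. By (2), the modified problem has carrying slopes $v^\circ$ in every period. Its comparison curves can therefore be chosen independently of $t$.

Since $|V_T^\circ|\le RL$, we have $V_0\le V_0^\circ+RL$. The proof of Lemma 1 applies to the modified value functions with the algorithm's $\lambda_T=-b$, and now $B_T\le2RL-br_T$. There are $4|\mathcal W|$ curves and $2T$ updates, each with $\Gamma=3RL$. Every curve is updated before it is used again, so (10) applies. The expected regret is at most
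$$3RL+2TR\sigma+6.25\,RL\sqrt{|\mathcal W|T\log m}\le14RL\sqrt{|\mathcal W|T\log T}.$$

For the lower bound, use the first construction of Appendix A.4 with $s_{t,w}=s_w$, $N=\lfloor T/2\rfloor$ and $\varepsilon=\sqrt{S/N}/16$. At each even period, the average divergence is at most $17\varepsilon^2N/S<1/2$. Lemma 3 and (11) give regret at least $NRL\varepsilon/6$. ∎

### A.7 Proof of Theorem 5

Fix a period and suppress $t$ and $w$. Let $a_i$ be the allotment remaining before sub-period $i$, so that $a_0=x_t$. Let $\tilde U_i(a)=\mathbf E[U_{i+1}(a,\Xi_{i+1})\mid W_t=w]$. The POD curve has target $\tilde u(\cdot,\xi)$, and the reserve curve has target $\tilde U_i$. Define
$$B_i'=\max_{0\le a\le R}\{U_i(a,\Xi_i)-\kappa_i(a-a_i)\},\qquad B_n'=0 .$$
Since $a_i=d_i+a_{i+1}$, the lower-level Bellman equation gives
$$B_i'\le\big[\tilde u(\cdot,\Xi_i)^*(\kappa_i)+\kappa_id_i\big]+\big[\tilde U_i^*(\kappa_i)+\kappa_ia_{i+1}\big].$$

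Condition on the history through $\Xi_i$, and apply Lemma 2 with the pairs $(\tilde u(d_i,\Xi_i),g_i)$ and $(B_{i+1}',\kappa_{i+1})$. Iterating shows that $\mathbf E[B_0'\mid\mathcal G_t]$ is at most the expected utility actually earned, plus the expected lower-level local regrets, plus $2nR\sigma$.

By the definition of $B_0'$, the pair $(B_0',\kappa_0)$ satisfies (5) for $\bar U_t$ at $x_t$. Use this pair for the first bracket of (7). Lemma 1 then holds with the utility actually earned, with all local regrets included, and with an error of $R\sigma$ per record.

Proposition 2 extends to this setting: round the cumulative outflow after each delivery to a POD and after the unused remainder is discarded.

There are at most $4nT|\mathcal W||\mathcal X|$ curves and $4nTK$ records. Each curve receives at most one record per episode, so $\Gamma=3RL$. By (10), the expected regret is at most
$$8.5\,RLnT\sqrt{|\mathcal W||\mathcal X|K\log m}+8RLnT\sqrt K,$$
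which implies the stated bound. ∎
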